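# A Cheeger Inequality That Is Tight up to Constants for Every Cannot-Link Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained clustering, a must-link graph $G$ and a cannot-link graph $H$ share a vertex set, and one looks for a cut with the smallest ratio $\Phi_H^G$ of $G$-weight to $H$-weight. For graphs with equal degrees, Fabila Carrasco and Sun proved that $\Phi_H^G\le 4\sqrt{\lambda/\lambda_2(\Delta^H)}$, where $\lambda$ is the first non-trivial generalised eigenvalue of the pair. Under the same assumption, we determine up to universal constants the best factor that can replace $1/\lambda_2(\Delta^H)$, for each individual $H$. It is a combinatorial parameter $\mathrm{len}(H)$, defined by chains of nested cuts. A sweep-set algorithm finds a cut of ratio at most $\sqrt{32\,\mathrm{len}(H)\,\lambda}$, and for every $H$ there is a $G$ for which no cut does better by more than a constant factor. We have $\mathrm{len}(H)=O(k/\lambda_k(\Delta^H))$ for all $k\ge2$, and $\mathrm{len}(H)$ can be bounded while all of these spectral quantities grow linearly with the number of vertices. For connected $H$ with polynomially bounded integer weights, $\mathrm{len}(H)$ can be estimated within a polylogarithmic factor in polynomial time.

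## 1. Introduction

Clustering tasks often come with side information, which says that certain pairs of points belong together (MUST-LINK) and that others do not (CANNOT-LINK). Spectral methods can use both kinds of information by solving one generalised eigenvalue problem. It is natural to ask which sets of CANNOT-LINK constraints make this relaxation reliable, and how much it can lose on the others.

Let weighted graphs $G$ and $H$ on a set $V$ of $n$ vertices encode the MUST-LINK and CANNOT-LINK constraints. The objective and its spectral relaxation are

$$\Phi_H^G=\min_{S}\frac{w_G(S,V\setminus S)}{w_H(S,V\setminus S)},\qquad \lambda_2(\Delta_H^G)=\min_x\frac{\langle x,\Delta^Gx\rangle}{\langle x,\Delta^Hx\rangle},$$

where both minima are over arguments with a positive denominator. Indicator vectors show that $\lambda_2(\Delta^G_H)\le\Phi_H^G$. In the other direction, Fabila Carrasco and Sun (2025, Theorem 3.2) proved that

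$$\Phi_H^G\le4\sqrt{\lambda_2(\Delta_H^G)/\lambda_2(\Delta^H)}\qquad\text{whenever }\deg^G=\deg^H. \tag{1}$$

A single sparse cut in $H$ makes the right side of (1) large. We show that the true obstruction is a long *chain* of cuts. For $H$ without self-loops, let $\mathrm{len}(H)$ be the largest number of nested sets $S_1\subset\dots\subset S_m$, each with a non-zero cut, such that the volume of every layer $S_{i+1}\setminus S_i$ is at least the weight of each of the $m$ cuts. (Section 2 extends this to graphs with self-loops.) We prove that

$$\Phi_H^G\le\sqrt{32\,\mathrm{len}(H)\,\lambda_2(\Delta_H^G)}\qquad\text{whenever }\deg^G=\deg^H, \tag{2}$$

and that there is no graph $H$ for which $32$ can be replaced by a number below $1/128$.

**Related work.** Koutis, Miller and Peng (2023) proved that $\Phi_H^G=O(\lambda_2(\Delta_H^G)/\phi(G))$, where $\phi$ denotes conductance; see also Cucuringu et al. (2016). For equal degrees we have $\phi(G)\ge\Phi_H^G\,\phi(H)$. Their result therefore already allows $O(1/\phi(H))$ in place of $1/\lambda_2(\Delta^H)$ in (1). This is the best earlier dependence on $H$ that we know of.

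For a single graph, Kwok et al. (2013) proved that $\phi=O(k\lambda_2/\sqrt{\lambda_k})$. Kwok, Lau and Lee (2017) proved that $\phi=O(k\lambda_2/\rho_k)$, where $\rho_k$ is the $k$-way expansion. The latter paper is the closest to our upper bound in technique. Following Lovász and Kannan (1999), it moves through the sweep order in jumps whose volume is comparable to the current cut, and it counts the jumps in dyadic classes. We borrow both ideas, but replace their induction on the eigenvector equation by a direct comparison of two quadratic forms.

Our lower bound is related to the gap between cut and spectral approximation. Spielman and Teng (2011) exhibited this gap with a layered graph and one long edge, and we produce the same effect starting from an arbitrary $H$. Koutis and Le (2019) studied the opposite task of making a Laplacian large while roughly keeping its cuts. Stronger relaxations of $\Phi_H^G$, based on semidefinite programming, are analysed by Trevisan (2013), Guruswami and Sinop (2013), and Chang, Naor and Ren (2025). Here we study only the eigenvalue relaxation.

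**Contribution.** The first three results below assume that $\deg^G=\deg^H$.

1. We prove (2), and the finer inequality $\lambda_2(\Delta_H^G)\ge t/(16\,\ell_t(H))$ for $t=\Phi_H^G>0$. Here $\ell_t$ is a version of $\mathrm{len}$ at scale $t$. Both come with a sweep-set algorithm, and $H$ may be disconnected (Theorem 3.1).
2. We show that both inequalities are tight up to universal constants for *every* $H$. For the finer one this holds at every $t$ up to half of the trivial upper bound on $\Phi_H^G$, that is, for $0<t\le1/2$ when $H$ has no self-loops (Theorem 3.3).
3. We prove that $\Phi_H^G\le(2+\sqrt2)\sqrt{(k-1)\lambda_2(\Delta_H^G)/\lambda_k(\Delta^H)}$ whenever $\lambda_k(\Delta^H)>0$ (Theorem 3.5). The case $k=2$ implies (1), and the order $\sqrt k$ is optimal.
4. For connected $H$ with polynomially bounded integer weights, we estimate $\mathrm{len}(H)$ within a polylogarithmic factor in polynomial time (Theorem 3.6).

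## 2. Background & Preliminaries

Graphs are finite and undirected, with positive edge weights and positive degrees. Self-loops are allowed and count twice in the degree. We always assume that $H$ has an edge that is not a self-loop. We write $\partial_G(S)=w_G(S,V\setminus S)$ and $\mathrm{vol}_G(S)=\sum_{v\in S}\deg^G(v)$, and omit the graph from $\mathrm{vol}$ and $\deg$ when it is clear. Note that $\partial_G(A\setminus B)\le\partial_G(A)+\partial_G(B)$.

**The Laplacian.** The normalised Laplacian $\Delta^G$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. In the degree-weighted inner product, its quadratic form is

$$\mathcal E_G(x)=\langle x,\Delta^Gx\rangle=\sum_{u\sim_Gv}w_{uv}(x_u-x_v)^2,$$

where each edge is counted once. If $\mathcal E_H(x)>0$, we put $R(x)=\mathcal E_G(x)/\mathcal E_H(x)$, so that $\lambda_2(\Delta_H^G)=\min_xR(x)$.

Number the vertices so that $x_1\le\dots\le x_n$, breaking ties arbitrarily. The *sweep sets* of $x$ are $P_i=\{1,\dots,i\}$ for $1\le i<n$.

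**Expansion.** For $2\le k\le n$, let

$$\rho_k(H)=\min_{A_1,\dots,A_k}\ \max_i\ \partial_H(A_i)/\mathrm{vol}_H(A_i),$$

where the sets $A_i$ are disjoint and non-empty. Then $\rho_2(H)=\phi(H)$. The easy direction of the higher-order Cheeger inequality states that $\lambda_k(\Delta^H)\le2\rho_k(H)$ (Lee et al., 2014).

To account for self-loops, let

$$\tau=\tau(H)=\min\{\deg^H(v)/\partial_H(\{v\}) : \partial_H(\{v\})>0\}.$$

We have $\tau\ge1$, with equality if $H$ has no self-loops. Singletons show that $\rho_k(H)\le1/\tau$. If $\deg^G=\deg^H$, then some singleton has cut ratio at most $\tau$.

**Chains.** The following parameter governs our results.

**Definition 2.1.** For $t>0$, a *$t$-chain* of $H$ is a sequence $S_1\subset\dots\subset S_m$ of subsets of $V$ such that

$$\partial_H(S_j)>0\quad\text{and}\quad\mathrm{vol}_H(S_{i+1}\setminus S_i)\ge t\,\partial_H(S_j)\qquad(1\le j\le m,\ 1\le i<m).$$

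Its *width* is $\max_j\partial_H(S_j)$, and its *layers* are the $m-1$ sets $S_{i+1}\setminus S_i$. Let $\ell_t(H)$ be the largest number of sets in a $t$-chain. The *length* of $H$ is $\mathrm{len}(H)=\tau\,\ell_\tau(H)$.

Thus $1\le\ell_t(H)\le n-1$, and $\mathrm{len}(H)=\ell_1(H)$ if $H$ has no self-loops. Part (b) of the next lemma adapts Lemma 3 of Kwok, Lau and Lee (2017, arXiv version).

**Lemma 2.2.**

*(a) If $0<s\le t$, then $\ell_t(H)\le\ell_s(H)\le\lceil t/s\rceil\,\ell_t(H)$.*

*(b) If $\rho_k(H)>0$, then $\ell_t(H)\le2(k-1)\big(1+\frac1{t\rho_k(H)}\big)$. In particular,*

$$\mathrm{len}(H)\le\frac{4(k-1)}{\rho_k(H)}\le\frac{8(k-1)}{\lambda_k(\Delta^H)}.$$

*Proof.* (a) Every $t$-chain is an $s$-chain. Conversely, let $q=\lceil t/s\rceil$. If $S_1,\dots,S_m$ is an $s$-chain, then $S_1,S_{1+q},S_{1+2q},\dots$ is a $t$-chain with $\lceil m/q\rceil$ sets.

(b) Let $q=\lfloor1/(t\rho_k(H))\rfloor+1$, and suppose that a $t$-chain of width $W$ has more than $2q(k-1)$ sets. The sets $S_{1+(2a-1)q}$ for $1\le a\le k-1$ divide $V$ into $k$ parts. The two outer parts contain at least $q$ layers each and have cut weight at most $W$. The other parts contain $2q$ layers each and have cut weight at most $2W$. So every part $A$ has $\partial_H(A)/\mathrm{vol}(A)\le1/(qt)<\rho_k(H)$, a contradiction. The last claim follows by taking $t=\tau\le1/\rho_k(H)$. □

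## 3. Algorithm & Analysis

We first recall the reduction to equal degrees. We then show that a sweep either finds a good cut or contains a long chain, and that every long chain gives rise to a bad instance. Finally, we discuss how to evaluate the bound for a given $H$. The proofs for that last part are in Appendix A.

### 3.1. Preprocessing $G$ and $H$

We use the preprocessing of Fabila Carrasco and Sun (2025). Multiply the weights of $G$ by $c_0=\min_v\deg^H(v)/\deg^G(v)$, and then add self-loops to $G$ until $\deg^G=\deg^H$. This multiplies every cut ratio and every value $R(x)$ by $c_0$, so the minimisers do not change. For an arbitrary pair, (2) therefore holds with $\mathrm{len}(H)/c_0$ in place of $\mathrm{len}(H)$.

### 3.2. A Cheeger-type Inequality in Terms of Chains

**Theorem 3.1.** *Suppose that $\deg^G=\deg^H$, and let $x$ satisfy $\mathcal E_H(x)>0$. Let $\sigma$ be the smallest cut ratio among the singletons and the sweep sets of $x$. If $\sigma>0$, then*

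$$\sigma\le16\,\ell_\sigma(H)\,R(x)\qquad\text{and}\qquad\sigma\le\sqrt{32\,\mathrm{len}(H)\,R(x)}. \tag{3}$$

*In particular, (2) holds, and if $t=\Phi_H^G>0$ then*

$$\lambda_2(\Delta_H^G)\ge\frac{t}{16\,\ell_t(H)}. \tag{4}$$

*Proof.*

**Step 1.** It suffices to find sweep sets $S_1\subset\dots\subset S_m$ such that, for all $j\le m$ and $i<m$,

$$\partial_H(S_j)>0,\qquad\mathrm{vol}_G(S_{i+1}\setminus S_i)\ge\partial_G(S_j),\qquad\sigma\le16\,m\,R(x). \tag{5}$$

Indeed, $\partial_G(S_j)\ge\sigma\partial_H(S_j)$ and $\mathrm{vol}_G=\mathrm{vol}_H$, so these sets form a $\sigma$-chain of $H$. This gives the first inequality in (3). Since $\sigma\le\tau$, Lemma 2.2(a) gives

$$\ell_\sigma(H)\le\lceil\tau/\sigma\rceil\,\ell_\tau(H)\le2\,\mathrm{len}(H)/\sigma,$$

and the second inequality follows. For (2) and (4), let $x$ minimise $R$, and use that $\Phi_H^G\le\sigma$ and that $\ell_t$ is non-increasing in $t$.

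**Step 2.** We sort the sweep sets into classes by their weight in $G$. Put

$$\delta_i=x_{i+1}-x_i,\qquad g_i=\partial_G(P_i),\qquad h_i=\partial_H(P_i),\qquad I=\{i:h_i>0\}.$$

The set $I$ is non-empty, and $g_i\ge\sigma h_i>0$ for $i\in I$. For $r\in\mathbb Z$, let

$$I_r=\{i\in I:2^{r-1}<g_i\le2^r\},\qquad\nu_r=\sum_{i\in I_r}\delta_i\sqrt{g_i}.$$

Partition each $I_r$ greedily into *groups*, as follows. The smallest unassigned index $i\in I_r$ becomes the *leader* of a new group. This group consists of all $i'\in I_r$ with $i'\ge i$ and $\mathrm{vol}_G(P_{i'}\setminus P_i)<2^r$.

Successive leaders $i<i'$ in $I_r$ satisfy $\mathrm{vol}_G(P_{i'}\setminus P_i)\ge2^r$. Hence the sweep sets of the leaders of one class satisfy the first two conditions of (5). Choose a class with the most groups, and let $m$ be their number. It remains to prove that $\sigma\,\mathcal E_H(x)\le16\,m\,\mathcal E_G(x)$.

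**Step 3.** We bound $\mathcal E_H(x)$ from above. For any edge $uv$, the quantity $|x_u-x_v|$ is the sum of $\delta_i$ over the sets $P_i$ that cut $uv$. The edges of $H$ cut by both $P_i$ and $P_{i'}$ weigh at most $\min(h_i,h_{i'})$. Expanding the squares gives

$$\sigma\,\mathcal E_H(x)\le\sigma\sum_{i,i'\in I}\delta_i\delta_{i'}\min(h_i,h_{i'})\le\sum_{i,i'\in I}\delta_i\delta_{i'}\min(g_i,g_{i'}).$$

We always have $\min(g_i,g_{i'})\le\sqrt{g_ig_{i'}}$. If $i\in I_r$ and $i'\in I_{r+a}$ with $a\ge1$, then $g_i/g_{i'}\le2^{-(a-1)}$, so $\min(g_i,g_{i'})\le2^{-(a-1)/2}\sqrt{g_ig_{i'}}$. Since $\sum_r\nu_r\nu_{r+a}\le\sum_r\nu_r^2$, we obtain

$$\sigma\,\mathcal E_H(x)\le\Big(1+2\sum_{a\ge1}2^{-(a-1)/2}\Big)\sum_r\nu_r^2=(5+2\sqrt2)\sum_r\nu_r^2\le8\sum_r\nu_r^2. \tag{6}$$

**Step 4.** We bound from below the energy that $G$ spends on one group $J\subseteq I_r$. Let $\delta_J=\sum_{i\in J}\delta_i$. For an edge $e$ of $G$, let $z_{e,J}$ be the sum of $\delta_i$ over those $i\in J$ for which $P_i$ cuts $e$. Then

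$$\sum_ew_ez_{e,J}=\sum_{i\in J}\delta_ig_i\ge2^{r-1}\delta_J.$$

Let $U=P_{\max J}\setminus P_{\min J}$. An edge with no endpoint in $U$ is cut by all or none of the sets $P_i$ with $i\in J$, so it satisfies $z_{e,J}^2=\delta_Jz_{e,J}$. The remaining edges have total weight at most $\mathrm{vol}_G(U)<2^r$, and each satisfies $z_{e,J}^2\ge\delta_Jz_{e,J}-\delta_J^2/4$. Therefore

$$\sum_ew_ez_{e,J}^2\ \ge\ \delta_J\sum_{i\in J}\delta_ig_i-2^{r-2}\delta_J^2\ \ge\ \frac{\delta_J}2\sum_{i\in J}\delta_ig_i\ \ge\ \frac12\Big(\sum_{i\in J}\delta_i\sqrt{g_i}\Big)^2, \tag{7}$$

where the last step is the Cauchy–Schwarz inequality.

**Step 5.** The groups of all the classes are disjoint. So every edge $e=uv$ of $G$ satisfies

$$(x_u-x_v)^2\ge\Big(\sum_Jz_{e,J}\Big)^2\ge\sum_Jz_{e,J}^2.$$

Sum (7) over all groups, and apply Cauchy–Schwarz to the at most $m$ groups of each class. This gives

$$\mathcal E_G(x)\ge\frac1{2m}\sum_r\nu_r^2.$$

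Together with (6), we get $\sigma\,\mathcal E_H(x)\le16\,m\,\mathcal E_G(x)$, which proves (5). □

Theorem 3.1 is a guarantee for the following procedure, which does not need to know $\mathrm{len}(H)$. An approximate minimiser of $R$ can be used in line 2, because (3) holds for every $x$.

---

**Algorithm 1** Sweep-set algorithm

**Input:** graphs $G$ and $H$ on $V$

1. Equalise the degrees as in Section 3.1.
2. Compute a minimiser $x$ of $R$.
3. Evaluate the cut ratio of every sweep set of $x$ and of every singleton.

**Return:** the set with the smallest ratio

---

*Remark 3.2.* Steps 2–5 do not use the degrees of $H$, and the sets in (5) also form a $1$-chain of $G$. So for any pair with $\Phi_H^G>0$, and any $k$ with $\rho_k(G)>0$,

$$\Phi_H^G\le16\,\ell_1(G)\,\lambda_2(\Delta_H^G)\le\frac{64(k-1)}{\rho_k(G)}\,\lambda_2(\Delta_H^G).$$

Up to constants, the case $k=2$ is the inequality of Koutis, Miller and Peng (2023). The case of a complete graph $H$ with weights $\deg^G(u)\deg^G(v)/\mathrm{vol}_G(V)$ is the inequality of Kwok, Lau and Lee (2017).

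### 3.3. A Matching Instance for Every $H$

**Theorem 3.3.** *For every $H$ and every $0<t\le\tau/2$, there is a graph $G$ with $\deg^G=\deg^H$ such that*

$$\Phi_H^G=t\qquad\text{and}\qquad\lambda_2(\Delta_H^G)\le\frac{64\,t}{\ell_t(H)}.$$

The idea is to reroute each edge of $H$ through the layers that it jumps over. This decreases no cut, but it reduces the energy of an edge of length $z$ from $z^2$ to $z$. A chain need not have any long edges, so we create them by shifting the layers cyclically.

*Proof.*

**Step 1.** We define two integer-valued functions. Take an $8t$-chain $S_1\subset\dots\subset S_m$ with $m=\ell_{8t}(H)$. By Lemma 2.2(a), $m\ge\ell_t(H)/8$. Let $W>0$ be the width of the chain, and fix $j$ with $\partial_H(S_j)=W$. Put

$$x_v=|\{i:v\notin S_i\}|,\qquad y=x+(m-1)\mathbf 1_{S_j}.$$

We claim that for each $f\in\{x,y\}$ and each integer $r$ with $\min f<r<\max f$:

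- (i) the level $\{f=r\}$ has volume at least $8tW$;
- (ii) the edges $uv$ of $H$ with $f_u<r<f_v$ have total weight at most $2W$.

For $f=x$, the level $\{x=r\}$ is a layer and $\{x\le r\}=S_{r+1}$, so both statements hold.

For $f=y$, the layers outside $S_j$ take the values $j,\dots,m-1$, and the layers inside $S_j$ take the values $m,\dots,m+j-2$. All values of $y$ lie in $[j-1,m+j-1]$, so (i) holds.

For (ii), observe that

$$\{y\le s\}=\{x\le s\}\setminus S_j\ \ \text{ if }s\le m-2,\qquad\{y>s\}=S_j\setminus\{x\le s-m+1\}\ \ \text{ if }s\ge m.$$

Hence $\partial_H(\{y\le s\})\le2W$ for every integer $s\ne m-1$. The edges in (ii) are cut both for $s=r-1$ and for $s=r$, and one of these values differs from $m-1$.

**Step 2.** Let $L(f)=\sum_{u\sim_Hv}w_{uv}|f_u-f_v|$. We show that some $f\in\{x,y\}$ satisfies

$$\mathcal E_H(f)>0\qquad\text{and}\qquad L(f)\le\frac8m\,\mathcal E_H(f). \tag{8}$$

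If $m\le8$, take $f=x$. It is integer-valued, so $0<L(x)\le\mathcal E_H(x)$.

Now let $m\ge9$. We have $L(x)=\sum_i\partial_H(S_i)\le mW$ and $L(y)\le L(x)+(m-1)W$. On the other hand, the inequality $a^2+b^2\ge(a-b)^2/2$ gives

$$\mathcal E_H(x)+\mathcal E_H(y)\ge\tfrac12\mathcal E_H(y-x)=\tfrac12(m-1)^2W.$$

Since $m(3m-1)<4(m-1)^2$ for $m\ge9$, it follows that

$$L(x)+L(y)\le(3m-1)W<\frac8m\big(\mathcal E_H(x)+\mathcal E_H(y)\big).$$

So (8) holds for at least one of the two functions. Fix this $f$.

**Step 3.** We reroute $H$. For every integer $r$ with $\min f<r<\max f$, choose a random vertex $p_r\in\{f=r\}$ with probability proportional to its degree. Delete the self-loops of $H$. Replace every edge $uv$ with $f_v\ge f_u+2$ by the path

$$u,\ p_{f_u+1},\ \dots,\ p_{f_v-1},\ v,$$

giving each edge of the path the weight $w_{uv}$. Keep the other edges, and add up the weights of parallel edges. Let $G_0$ be the graph whose weights are the expected weights of this random graph.

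A set that separates $u$ from $v$ cuts every path between them. Hence $\partial_{G_0}(S)\ge\partial_H(S)$ for all $S$, that is, $\Phi_H^{G_0}\ge1$. The function $f$ changes by exactly $1$ along each path edge, and by $0$ or $1$ along each kept edge. Hence $\mathcal E_{G_0}(f)=L(f)$.

A vertex $v$ receives degree $\partial_H(\{v\})$ as an endpoint of paths and kept edges. By (i), it is chosen with probability at most $\deg^H(v)/(8tW)$. In that event it receives additional degree at most $4W$, by (ii). Thus

$$\deg^{G_0}(v)\le\frac{\deg^H(v)}\tau+\frac{\deg^H(v)}{2t}\le\frac{\deg^H(v)}t.$$

**Step 4.** Multiply the weights of $G_0$ by $c=t/\Phi_H^{G_0}\le t$. The degrees are now at most those of $H$, so adding self-loops gives a graph $G$ with $\deg^G=\deg^H$ and $\Phi_H^G=t$. By (8),

$$\lambda_2(\Delta_H^G)\le\frac{c\,L(f)}{\mathcal E_H(f)}\le\frac{8t}m\le\frac{64\,t}{\ell_t(H)}.\qquad\square$$

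Combining the two theorems gives our characterisation.

**Corollary 3.4.** *Fix any $H$, and let $G$ range over the graphs with $\deg^G=\deg^H$.*

*(a) For every $0<t\le\tau/2$,*

$$\frac1{16}\cdot\frac t{\ell_t(H)}\ \le\ \inf\{\lambda_2(\Delta_H^G):\Phi_H^G=t\}\ \le\ 64\cdot\frac t{\ell_t(H)}.$$

*(b) The smallest number $C(H)$ such that $\Phi_H^G\le\sqrt{C(H)\,\lambda_2(\Delta_H^G)}$ for all $G$ satisfies*

$$\mathrm{len}(H)/128\ \le\ C(H)\ \le\ 32\,\mathrm{len}(H).$$

*Proof.* Only the lower bound in (b) remains. For $t=\tau/2$, the graph of Theorem 3.3 gives

$$C(H)\ge t\,\ell_t(H)/64\ge\tau\,\ell_\tau(H)/128.\qquad\square$$

In particular, a family of CANNOT-LINK graphs satisfies the classical form $\Phi_H^G=O\big(\sqrt{\lambda_2(\Delta_H^G)}\big)$ of the Cheeger inequality, for all $G$ with matching degrees, if and only if its length is bounded.

### 3.4. Practical Considerations

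The factor $1/\lambda_2(\Delta^H)$ in (1) has the advantage of being easy to compute. We give two efficient ways to use our result in its place.

The first is to use higher eigenvalues. Theorem 3.1 and Lemma 2.2(b) already give the following bound with a larger constant. A direct argument lowers the constant enough for the case $k=2$ to imply (1).

**Theorem 3.5.** *Suppose that $\deg^G=\deg^H$, and let $2\le k\le n$ satisfy $\lambda_k(\Delta^H)>0$. The ratio $\sigma$ of the set returned by Algorithm 1 satisfies*

$$\Phi_H^G\le\sigma\le(1+\sqrt2)\sqrt{\frac{(k-1)\,\lambda_2(\Delta_H^G)}{\rho_k(H)}}\le(2+\sqrt2)\sqrt{\frac{(k-1)\,\lambda_2(\Delta_H^G)}{\lambda_k(\Delta^H)}}.$$

Section 4.3 shows that $(k-1)/\lambda_k(\Delta^H)$ can exceed $\mathrm{len}(H)$ by a factor $\Omega(n)$ for all $k$ at once. The second way avoids this loss by estimating the length itself.

**Theorem 3.6.** *Let $H$ be connected, with integer weights bounded by a polynomial in $n$. For every rational $t>0$, the number $\ell_t(H)$ can be approximated within a factor $O(\log^{2.5}n\log\log n)$ in randomised polynomial time. Hence so can $\mathrm{len}(H)$ and $C(H)$.*

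## 4. Examples

We compare the bounds on four families. None of them has self-loops, so $\tau=1$.

### 4.1. Complete Graphs

Let $H=K_n$ and $t\le1$. Since $\rho_2(H)\ge1/2$, Lemma 2.2(b) gives $\ell_t\le6/t$. The $n-1$ proper prefixes of any ordering form a $(1/n)$-chain, so Lemma 2.2(a) gives $\ell_t\ge(n-1)/\lceil tn\rceil$. Thus $\ell_t=\Theta(\min\{n,1/t\})$.

By Corollary 3.4, the smallest eigenvalue compatible with $\Phi_H^G=t\le1/2$ is $\Theta(\max\{t^2,t/n\})$. The first term is the classical Cheeger inequality, and the second takes over for $t<1/n$.

### 4.2. Two Grids

Join two $N\times N$ grids by one edge, so that $n=2N^2$. Among any three disjoint sets, one contains at most half of the vertices of each grid. The edge-isoperimetric inequality for the grid then gives $\rho_3(H)=\Omega(1/N)$, so $\mathrm{len}(H)=O(\sqrt n)$.

In contrast, $\phi(H)=O(1/n)$. The explicit spectrum of the grid and eigenvalue interlacing also give $\lambda_k(\Delta^H)=O(k/n)$ for all $k$. So on this unweighted graph of bounded degree, the coefficient of $\sqrt{\lambda_2(\Delta_H^G)}$ in (2) is $O(n^{1/4})$. The coefficients obtained from $1/\phi(H)$ or from any $k/\lambda_k(\Delta^H)$ are $\Omega(n^{1/2})$.

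### 4.3. Clusters at Many Scales

Let $N\ge6$. Take a vertex $o$ and pairs $\{a_i,b_i\}$ for $1\le i\le N$. Add the edges $a_ib_i$ of weight $N^i$ and $oa_i$ of weight $N^{i-1}$.

Each pair has cut weight $1/(2N+1)$ times its volume. Hence $\rho_k(H)\le1/(2N+1)$ for $k\le N$, while $\rho_k(H)\le1$ for larger $k$. Consequently, for every $k\ge2$,

$$\frac{2(k-1)}{\lambda_k(\Delta^H)}\ge\frac{k-1}{\rho_k(H)}\ge N=\frac{n-1}2.$$

Nevertheless, $\mathrm{len}(H)\le5$. To see this, take a $1$-chain of width $W$, and choose the integer $i\ge1$ with $N^{i-1}\le W<N^i$. No set of the chain cuts an edge heavier than $W$. So no set of the chain splits any of the following four blocks, some of which may be absent:

- the vertex $o$ together with all pairs of index greater than $i$;
- the pair $\{a_i,b_i\}$;
- the singleton $\{a_{i-1}\}$;
- the singleton $\{b_{i-1}\}$.

The other vertices have total volume less than $6N^{i-2}\le W$. Every layer has volume at least $W$, so it contains one of the blocks. There are thus at most four layers.

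For this $H$, (2) gives $\Phi_H^G\le13\sqrt{\lambda_2(\Delta_H^G)}$ for all $G$ with the same degrees. Inequality (1) and all the bounds of Theorem 3.5 are weaker by a factor $\Omega(\sqrt n)$.

### 4.4. The Dependence on $k$

Let $N,k\ge2$. Let $H_0$ be the unit-weight path on $N$ vertices, with an extra weight $1/N^2$ on every pair of vertices. Let $H$ consist of $k-1$ disjoint copies of $H_0$.

The degrees lie in $[1,3]$, and $\mathcal E_{H_0}(x)\ge\frac1N\sum_v(x_v-\bar x)^2$, where $\bar x$ is the mean of $x$. Hence $\lambda_k(\Delta^H)=\lambda_2(\Delta^{H_0})\ge1/(3N)$.

List the vertices copy by copy, along the paths. The $(k-1)(N-1)$ prefixes that split a copy have cut weights in $[1,5/4]$, so they form a $(1/2)$-chain. By Lemma 2.2(a),

$$\mathrm{len}(H)\ge\frac{(k-1)N}4\ge\frac{k-1}{12\,\lambda_k(\Delta^H)}.$$

Lemma 2.2(b) now also shows that $\lambda_k(\Delta^H)=\Theta(1/N)$. By Corollary 3.4(b), Theorem 3.5 is tight up to a constant for every $k$ and every order of magnitude of $\lambda_k(\Delta^H)$.

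## 5. Conclusion

For pairs of graphs with equal degrees, the loss of the spectral relaxation, in the worst case over $G$, is determined up to universal constants by the chains of nested cuts in $H$. The sweep-set algorithm attains this bound, and rerouting $H$ along a longest chain gives a matching instance. We have not optimised the numerical constants. We also leave open whether $\mathrm{len}(H)$ can be approximated within a constant factor in polynomial time.

## A. Omitted Details from Section 3

*Proof of Theorem 3.5.* As in Kwok et al. (2013), we weight each threshold by its distance to a small set of points. Here the points are chosen according to the cuts of $H$.

Let $x$ minimise $R$, and write $\lambda=R(x)$ and $\rho=\rho_k(H)>0$. For $s\in\mathbb R$, let $g(s)=\partial_G(\{x\le s\})$ and $h(s)=\partial_H(\{x\le s\})$. Then $g\ge\sigma h$.

**Step 1.** For an open interval or half-line $J$, let $\psi_J(s)=\mathrm{dist}(s,\mathbb R\setminus J)$ and

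$$D(J)=\int\psi_J(s)h(s)\,ds-\frac\rho2\sum_v\deg(v)\,\psi_J(x_v)^2.$$

We claim that if $D(J)<0$, then $\{v:x_v\in J\}$ contains a set $A$ with $\partial_H(A)<\rho\,\mathrm{vol}(A)$.

Put $f_v=\psi_J(x_v)^2/2$. As $\psi_J$ is $1$-Lipschitz, $|f_u-f_v|\le\big|\int_{x_u}^{x_v}\psi_J\big|$. Hence

$$\int_0^\infty\partial_H(\{f>s\})\,ds=\sum_{u\sim_Hv}w_{uv}|f_u-f_v|\le\int\psi_Jh<\rho\sum_v\deg(v)f_v=\rho\int_0^\infty\mathrm{vol}(\{f>s\})\,ds.$$

So some set $A=\{f>s\}$ with $s>0$ has the claimed property.

**Step 2.** Fix $\eta>0$ and put $a_0=-\infty$. The function $b\mapsto D((-\infty,b))$ is continuous, vanishes for $b\le\min x$, and tends to $-\infty$ as $b\to\infty$. So we can choose $a_1$ with $D((a_0,a_1))=-\eta$.

Given $a_i$ with $i\ge1$, stop if $D((a_i,\infty))\ge-\eta$. Otherwise choose $a_{i+1}>a_i$ with $D((a_i,a_{i+1}))=-\eta$. This is possible because $D((a_i,b))$ is continuous in $b$, tends to $0$ as $b\downarrow a_i$, and equals $D((a_i,\infty))$ for large $b$.

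If $k$ points were chosen, Step 1 would give $k$ disjoint sets that contradict the definition of $\rho$. So the process stops with a set $M$ of at most $k-1$ points. Put

$$\psi(s)=\mathrm{dist}(s,M),\qquad T=\int\psi h,\qquad B=\sum_v\deg(v)\,\psi(x_v)^2.$$

Summing $D(J)\ge-\eta$ over the at most $k$ components $J$ of $\mathbb R\setminus M$ gives

$$B/2\le(T+k\eta)/\rho. \tag{9}$$

**Step 3.** The set $\{\psi\le z\}$ has measure at most $2(k-1)z$. So for $a\le b$,

$$\int_a^b\psi\ \ge\int_0^\infty\max\{0,\ b-a-2(k-1)z\}\,dz=\frac{(b-a)^2}{4(k-1)}.$$

Summing over the edges of $H$ gives $T\ge T_0$, where $T_0=\mathcal E_H(x)/(4(k-1))>0$.

Next, bound the $1$-Lipschitz function $\psi$ on each half of $[a,b]$ from the nearer endpoint. This gives

$$\int_a^b\psi\le(b-a)\,\frac{\psi(a)+\psi(b)}2+\frac{(b-a)^2}4.$$

Sum this over the edges of $G$. By Cauchy–Schwarz, the inequality $(\frac{p+q}2)^2\le\frac{p^2+q^2}2$, and $\deg^G=\deg^H$,

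$$\sigma T\le\int\psi g\le\sqrt{\mathcal E_G(x)\,B/2}+\mathcal E_G(x)/4.$$

Substitute (9), divide by $T$, and use $T\ge T_0$:

$$\sigma\le\sqrt{\frac{\mathcal E_G(x)}\rho\Big(\frac1{T_0}+\frac{k\eta}{T_0^2}\Big)}+\frac{\mathcal E_G(x)}{4T_0}.$$

Letting $\eta\to0$ gives $\sigma\le2\sqrt{(k-1)\lambda/\rho}+(k-1)\lambda$.

**Step 4.** Put $\theta=\sqrt{(k-1)\lambda\rho}$. Step 3 says that $\sigma\rho\le2\theta+\theta^2$. We also have $\sigma\rho\le\tau\rho\le1$. Use the first bound if $\theta\le\sqrt2-1$, and the second otherwise. In both cases $\sigma\rho\le(1+\sqrt2)\theta$, which is the bound in terms of $\rho_k(H)$. The bound in terms of $\lambda_k(\Delta^H)$ follows from $\rho\ge\lambda_k(\Delta^H)/2$. □

*Proof of Theorem 3.6.*

**Step 1.** We use the tree cut sparsifier of Räcke and Shah (2014). In randomised polynomial time, it gives an edge-weighted tree $\mathcal T$ with leaf set $V$ such that, for every $S\subseteq V$,

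$$\partial_H(S)\le\min\{\partial_{\mathcal T}(U):U\cap V=S\}\le\alpha\,\partial_H(S), \tag{10}$$

where $U$ ranges over sets of nodes of $\mathcal T$ and $\alpha=O(\log^{1.5}n\log\log n)$.

Let $\Omega$ be the total weight of $H$. Since $H$ is connected, (10) forces every edge of $\mathcal T$ to have weight at least $1$. Rounding the weights up and truncating them at $\Omega$ therefore preserves (10), with $\alpha$ doubled. So we may assume that the weights are polynomially bounded integers.

For an integer $1\le W\le\Omega$, give a set $X$ of nodes the *score* $\min\{1,\mathrm{vol}(X\cap V)/(tW)\}$. Let $Q(W)$ be the largest total score of a partition of the nodes of $\mathcal T$ into connected pieces $X$ with $\partial_{\mathcal T}(X)\le2\alpha W$.

The value $Q(W)$ can be computed by dynamic programming. Root the tree, and process the children of each node one at a time, either cutting or keeping the edge to the child. The state is the volume and the boundary weight accumulated by the piece that contains the current node. For each state, store the best total score of the finished pieces. Both coordinates of the state are polynomially bounded integers, so this takes polynomial time.

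The algorithm outputs $1+\max_WQ(W)$.

**Step 2.** The output is at least $\ell_t(H)$. Take a $t$-chain $S_1\subset\dots\subset S_m$ of width $W$. Let $U_i$ be an inclusion-minimal minimiser in (10) for $S_i$.

The sets $U_i\cap U_{i+1}$ and $U_i\cup U_{i+1}$ meet $V$ in $S_i$ and $S_{i+1}$ respectively. By submodularity of cuts, the former is again a minimiser for $S_i$. Hence $U_i\subseteq U_{i+1}$.

The sets $U_1$ and $U_{i+1}\setminus U_i$, together with the complement of $U_m$, partition the nodes. Each has boundary weight at most $2\alpha W$, and so does each of their connected components. The components of $U_{i+1}\setminus U_i$ have total volume at least $tW$, so their total score is at least $1$. Thus $Q(W)\ge m-1$.

**Step 3.** The output is $O(\alpha\log n)\,\ell_t(H)$. Fix $W$ and a partition that attains $Q(W)$. Contracting the pieces gives a tree with weighted degrees at most $2\alpha W$. Order its nodes recursively: a centroid comes first, followed by the components of the remainder, one after another.

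A prefix of this order cuts only edges at the centroid and edges inside one component, and that component has at most half of the nodes. By induction, every prefix has boundary weight at most $\beta W$, where $\beta=2\alpha\log_2|\mathcal T|$.

Scan the pieces in this order, and close a block as soon as its total score reaches $1$. Each closed block has volume at least $tW$ and score less than $2$. So if $b$ blocks are closed, then $Q(W)<2b+1$.

Consider the prefixes that end with the first $b-1$ closed blocks, and intersect them with $V$. The resulting sets are nested, non-empty and proper. Their cuts in $H$ are positive by connectivity, and at most $\beta W$ by (10). They therefore form a $(t/\beta)$-chain, and Lemma 2.2(a) gives $b-1\le\lceil\beta\rceil\,\ell_t(H)$. Hence

$$1+Q(W)\le2\lceil\beta\rceil\,\ell_t(H)+4=O(\alpha\log n)\,\ell_t(H).$$

The statements about $\mathrm{len}(H)$ and $C(H)$ follow by taking $t=\tau$ and applying Corollary 3.4(b). □
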